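\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\title{A short proof of the regret bound for bandits with kernel losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Pacchiano, Chatterji and Bartlett
for adversarial bandits with kernel losses. It covers their algorithm, kernel PCA step included,
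and yields their constants with a smaller bias term and a weaker condition on the sample size.
Beyond linear algebra it uses only McDiarmid's inequality. We then show that the bound has an even
shorter proof if the exponential update is replaced by a quadratic one. This version needs no
approximate kernel and no concentration inequality, and unlike the near-optimal algorithms of 2026
it needs no exploration distribution. Under eigendecay $\mu_j\le Cj^{-\beta}$, $\beta>1$, it has
regret $\mathcal{O}(n^{(\beta+1)/(2\beta)})$ against every bounded adversary.
\end{abstract}

\section{Introduction}
In an adversarial bandit problem a player picks one action per round from a set $\A$, sees the loss
of that action alone, and after $n$ rounds is compared with the best fixed action. When the losses
are linear in $m$ features, exponential weights has regret of order $\sqrt{mn\log|\A|}$. Kernel
losses are also linear in a feature vector, but its dimension is usually too large for this bound
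to be of use.

\citet{PCB}, cited below as PCB, reduce the dimension to $m$ by kernel principal component analysis
(PCA), at the price of an error $\epsilon$, and run exponential weights on the reduced features.
Their main result (Theorem 10 of the arXiv version) is that, with high probability over the PCA
sample, the expected regret satisfies
\begin{equation}\label{eq:PCB}
\Reg\le 4\gamma\G^2n+(e-2)\G^4\eta mn+2\epsilon n+\frac{2\epsilon n}{\G^2\eta}+\frac{\log|\A|}{\eta}.
\end{equation}
Here $\eta$ is the learning rate, $\gamma$ is the mixing coefficient, and $\G$ bounds the norms of
both players' actions. The purpose of this paper is to prove \eqref{eq:PCB} briefly and from first
principles.

\subsection{Related Work}
The analysis of exponential weights for linear bandits goes back to \citet{DHK}, and exploration by
John's distribution to \citet{BCK}. PCB extend it by comparing their estimator with an unobservable
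unbiased one, after moving the features to John's position. For the PCA step they import an
eigenspace perturbation theorem of \citet{ZB}. \citet[Proposition 11]{TS} prove a bound of the form
\eqref{eq:PCB} for misspecified linear bandits, taking the approximation as given. This is the
earlier result closest to our analysis of PCB's algorithm.

\citet{Iwa} and \citet{ZQSJ} obtain near-optimal rates with a different algorithm, which combines a
ridge estimator, a bonus offsetting its bias, and forced exploration. To keep the estimates in the
range that exponential weights tolerates, they construct an exploration distribution (by greedy
variance reduction and by a regularized optimal design, respectively) and bound its leverage
scores. \citet{NOV} cope with large estimates in a contextual problem through the log-barrier, at a
cost polynomial in $|\A|$.

Most of our ingredients are borrowed, and we reprove them where they are used. The potential
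argument is the classical one \citep{CBL}. In the PCA step, the concentration bound is Lemma 1 of
\citet{ZB} and the deterministic bound is the curvature argument of \citet[Lemma 4.2]{VL}. Bounding
misspecification bias by Cauchy--Schwarz is as in \citet{LSW}. Our second algorithm takes the ridge
estimator and the use of a bonus from \citet{Iwa} and \citet{ZQSJ}; leverage bonuses appear already
in \citet{BDHKRT}. The polynomials $1\pm z+z^2/2$ are those of \citet{Cat}. Robust means were paired
with ridge estimators in stochastic kernel bandits by \citet{CKJ}, and polynomial weight updates
were studied by \citet{CMS}.

\subsubsection*{Contributions}
Theorem \ref{thm:main} proves \eqref{eq:PCB} for PCB's algorithm. We keep the potential argument and
remove what surrounded it. A single chain of inequalities replaces the perturbation theorem. A single
reproducing identity gives both the bias and the variance, so the auxiliary estimator, the change of
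coordinates and the eigenvalue bounds are not needed.

Theorem \ref{thm:quad} reaches the same bound by a different route, which also dispenses with PCA and
exploration. The observation behind it is that, once a bonus is added, a quadratic update can be
analyzed from two moments of the loss estimate, however large the estimate itself is. The rates
this gives are essentially those of the 2026 papers; the update and its proof are our contribution.

\subsubsection*{Organization of the Paper}
Section \ref{sec:notation} fixes notation and Section \ref{sec:bandit} states the algorithms and
results. The proofs are in the appendix.

\subsection{Notation, main definitions and setting}\label{sec:notation}
The set $\A$ is finite with at least two elements, and $L=\log|\A|$. The kernel is
$\K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. In round $t$ the adversary picks $w_t$, possibly as a
function of the earlier rounds. The player draws $a_t\in\A$ and observes $\ell_t(a_t)$, where
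$\ell_t(a)=\langle\Phi(a),w_t\rangle$. We assume $\|\Phi(a)\|\le\G$ and $\|w_t\|\le\G$, so that
$|\ell_t|\le\G^2$. We write $\E_t$ for expectation over $a_t$ given $w_t$ and the past, and
$q(f)=\sum_a q(a)f(a)$ for the mean of a function $f$ under a distribution $q$.

\begin{definition}[Expected regret]
$\Reg=\max_{a^*\in\A}\E\sum_{t=1}^n\big(\ell_t(a_t)-\ell_t(a^*)\big)$.
\end{definition}
As in PCB's proof, the comparator is not random. If the losses are fixed in advance, it is the best
action in hindsight.

Let $\K(x,y)=\sum_j\mu_j\phi_j(x)\phi_j(y)$ be the Mercer expansion under the uniform measure on
$\A$, that is, the spectral decomposition of the normalized Gram matrix. Let
$\mu_1\ge\dots\ge\mu_N>0$ be the nonzero eigenvalues, and set $\mu_j=0$ for $j>N$. Only the component
of $w_t$ in the span of $\Phi(\A)$ affects the losses. We may therefore work in $\R^N$ with
$\Phi(a)=(\sqrt{\mu_j}\phi_j(a))_{j\le N}$, and then
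\[
\Gamma:=\frac1{|\A|}\sum_a\Phi(a)\Phi(a)^\top=\operatorname{diag}(\mu_1,\dots,\mu_N).
\]
Throughout we make PCB's assumption that $|\phi_j|\le\B$ on $\A$, and that $m\ge1$ and $\epsilon$
satisfy
\begin{equation}\label{eq:tail}
\sum_{j>m}\mu_j\le\frac{\epsilon}{4\B^2},\qquad\text{whence}\qquad
\|\Phi(a)-P\Phi(a)\|^2=\sum_{j>m}\mu_j\phi_j(a)^2\le\frac\epsilon4\quad(a\in\A).
\end{equation}
Here $P$ is the projection onto the coordinates $j\le m$.

\section{Bandit Feedback Setting}\label{sec:bandit}
\subsection{Construction of the finite dimensional kernel}
Let $m\le N$. Draw $x_1,\dots,x_p$ independently and uniformly from $\A$, and put
$\hat\Gamma=\frac1p\sum_i\Phi(x_i)\Phi(x_i)^\top$. Let the columns of $V\in\R^{N\times m}$ be
orthonormal eigenvectors for the $m$ largest eigenvalues of $\hat\Gamma$. The proxy feature map is
$\Phi_m(a)=V^\top\Phi(a)$; PCB compute this map from the Gram matrix of the sample. Since $\Phi(\A)$
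spans $\R^N$, the set $\Phi_m(\A)$ spans $\R^m$.

\begin{lemma}\label{lem:pca}
Let $\epsilon,\alpha>0$, suppose $\delta_m:=\frac12(\mu_m-\mu_{m+1})>0$, and put
$B_m=\frac{2\G^2}{\delta_m}\big(1+\sqrt{\alpha/2}\big)$. If $p\ge4B_m^2\G^2/\epsilon$, then with
probability at least $1-e^{-\alpha}$,
\[
|\K(x,y)-\Phi_m(x)^\top\Phi_m(y)|\le\epsilon\qquad\text{for all }x,y\in\A.
\]
\end{lemma}
PCB assume $p\ge4B_m^2\G^2/\min(\epsilon,\delta_m^2)$, which implies this condition on $p$.

\subsection{Bandit Algorithm and Regret Bound}
Let $\nu$ be a distribution on $\A$ whose second moment matrix
$\Sigma_\nu=\sum_a\nu(a)\Phi_m(a)\Phi_m(a)^\top$ is invertible and satisfies
\begin{equation}\label{eq:design}
\Phi_m(a)^\top\Sigma_\nu^{-1}\Phi_m(a)\le m\qquad(a\in\A).
\end{equation}
PCB's choice qualifies. They assume that John's ellipsoid containing $\Phi_m(\A)$ is centered, say
$\{x:x^\top Hx\le1\}$, and John's distribution by definition has $\Sigma_\nu=H^{-1}/m$. Without
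centering one can take any maximizer of $\log\det\Sigma_\nu$, because the derivative towards the
point mass at $a$ is $\Phi_m(a)^\top\Sigma_\nu^{-1}\Phi_m(a)-m$ \citep{KW}.

\begin{algo}[Exponential weights, PCB]\label{alg:exp}
Build $\Phi_m$ and let $q_1$ be uniform. In round $t$, draw $a_t\sim p_t=\gamma\nu+(1-\gamma)q_t$
and set
\[
\Sigma_t=\sum_ap_t(a)\Phi_m(a)\Phi_m(a)^\top,\qquad
\hat w_t=\ell_t(a_t)\Sigma_t^{-1}\Phi_m(a_t),\qquad
q_{t+1}(a)\propto q_t(a)e^{-\eta\hat w_t^\top\Phi_m(a)}.
\]
\end{algo}

\begin{theorem}\label{thm:main}
Let $m,\epsilon,\alpha,p$ be as in Lemma \ref{lem:pca}, let $\eta>0$ and $\eta\G^2m\le\gamma\le1$,
and let the adversary play $w_t=\Phi(y_t)$ with $y_t\in\A$. With probability at least
$1-e^{-\alpha}$ over $x_1,\dots,x_p$, Algorithm \ref{alg:exp} has
\begin{equation}\label{eq:main}
\Reg\le2\gamma\G^2n+(e-2)\G^4\eta mn+2\epsilon n+2\epsilon n\sqrt{m/\gamma}+\frac L\eta .
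\end{equation}
In particular \eqref{eq:PCB} holds, since $\sqrt{m/\gamma}\le m/\gamma\le1/(\G^2\eta)$. If $m=N$,
both bounds hold with $\epsilon=0$, for every sample and all $w_t$ of norm at most $\G$.
\end{theorem}

\begin{remark}\label{rem:reading}
On three points we read PCB's statement as their proof does. Appendix \ref{app:examples} shows that
\eqref{eq:PCB} is false under each of the literal readings.
\begin{enumerate}
\item Their pseudocode starts from $q_1=\nu$, while their proof starts from the uniform distribution.
\item They take $\gamma=4\eta\G^4m$, which is at least $\eta\G^2m$ whenever $\G\ge1/2$. Their proof
uses the normalization $\Sigma_\nu\succeq I/m$, which forces $\G\ge1$ on taking traces.
\item They introduce rank-one adversaries with $y_t\in\R^d$, but apply the kernel approximation at
$y_t$, which requires $y_t\in\A$. \citet{ZQSJ} also state the assumption in this form.
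\end{enumerate}
\end{remark}

\subsection{A quadratic update without exploration}
The next algorithm uses the full feature map, and involves neither $\Phi_m$ nor $\nu$. We normalize
$\G=1$; in general, divide $\Phi$ and $w_t$ by $\G$.

\begin{algo}[Quadratic weights]\label{alg:quad}
Fix $\eta,\lambda>0$ and let $q_1$ be uniform. In round $t$, draw $a_t\sim q_t$. With
$S_t=\sum_aq_t(a)\Phi(a)\Phi(a)^\top$ and $M_t=(S_t+\lambda I)^{-1}$, set
\begin{gather*}
z_t(a)=\eta\,\ell_t(a_t)\,\Phi(a)^\top M_t\Phi(a_t),\qquad b_t(a)=\eta^2\,\Phi(a)^\top M_t\Phi(a),\\
q_{t+1}(a)\propto q_t(a)\big(1-z_t(a)+\tfrac12z_t(a)^2+2b_t(a)\big).
\end{gather*}
\end{algo}

\begin{theorem}\label{thm:quad}
Let $\G=1$ and $\eta\le1/4$. Against any adversary with $\|w_t\|\le1$, Algorithm \ref{alg:quad} has
\[
\Reg\le\frac{L+\lambda n}{\eta}+3\eta\,\E\sum_{t=1}^n\tr(S_tM_t)
\le\frac{L+\lambda n}{\eta}+3\eta n\Big(m+\frac{\epsilon}{4\lambda}\Big).
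\]
\end{theorem}
The choice $\lambda=\epsilon/m$ gives
\begin{equation}\label{eq:quad}
\Reg\le4\eta mn+\frac{\epsilon n}{m\eta}+\frac L\eta .
\end{equation}
With PCB's $\gamma=4\eta m\le1$, this is smaller than \eqref{eq:PCB} term by term. It requires no
eigengap and no rank-one assumption, and there is no failure probability. The trace $\tr(S_tM_t)$ is
at most the effective dimension $d_*(\lambda)$ of \citet{ZQSJ}, which is its maximum over all
distributions.

\begin{corollary}\label{cor:rates}
Let $\G=1$.
\begin{enumerate}
\item In Theorem \ref{thm:main} take $\epsilon=L/(2n)$, $\eta=\sqrt{\epsilon/(10m)}$ and
$\gamma=4\eta m\le1$. Then $\Reg\le9\sqrt{mnL}$. Condition \eqref{eq:tail} holds for $m\ge m_0$, where
\[
m_0=\Big(\frac{8C\B^2n}{(\beta-1)L}\Big)^{\frac1{\beta-1}}\ \text{ if }\mu_j\le Cj^{-\beta},\ \beta>1;
\qquad
m_0=\frac1\beta\log\frac{8C\B^2n}{\beta L}\ \text{ if }\mu_j\le Ce^{-\beta j},\ \beta>0.
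\]
\item Suppose $\mu_j\le Cj^{-\beta}$ with $\beta>1$, and $n\ge8L$. Put
$m=\big\lceil\big(\frac{4C\B^2n}{(\beta-1)L}\big)^{1/\beta}\big\rceil$. With $\lambda=L/n$ and
$\eta=\sqrt{L/(2mn)}$, Algorithm \ref{alg:quad} has
$\Reg\le6\sqrt{mnL}=\mathcal{O}\big(n^{\frac{\beta+1}{2\beta}}L^{\frac{\beta-1}{2\beta}}\big)$.
\end{enumerate}
\end{corollary}
For $m_0\ge1$ and $m=\lceil m_0\rceil$, the first part gives $\sqrt{162\,m_0nL}$. Both bounds in
Corollary 12 of PCB are at least $\sqrt{320\,m_0nL}$, so they follow with their constants.

\section{Conclusions}
Both regret bounds come from the first two moments of the loss estimate at a single action. The
exponential update also needs the estimate to be bounded, and the quadratic update does not. Computed
directly, the latter inverts an $N\times N$ matrix in each round. It would be interesting to combine it
with the Nystr\"om approximation of \citet{Iwa}.

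\appendix
\section*{Appendix}
\subsection*{Organization of the Appendix and Roadmap of the Proof}
Appendices \ref{app:regret} and \ref{app:pca} contain the entire proof of Theorem \ref{thm:main}.
Appendix \ref{app:quad} proves Theorem \ref{thm:quad}, using only Lemma \ref{lem:weights} from what
precedes it. Appendix \ref{app:rates} computes the rates. Appendix \ref{app:examples} justifies Remark
\ref{rem:reading} and is not used elsewhere.

\section{Bandits Exponential Weights Regret Bound}\label{app:regret}
\begin{lemma}\label{lem:weights}
Let $q_1$ be uniform and $q_{t+1}(a)\propto q_t(a)u_t(a)$ with $u_t>0$. Suppose that for a constant
$\kappa$, functions $v_t$, and all $t$ and $a$,
\[
\E_t\log u_t(a)\ge-\eta\ell_t(a)-\kappa,\qquad \E_tu_t(a)\le1-\eta\ell_t(a)+\kappa+v_t(a).
\]
Then $\eta\,\E\sum_t\big(q_t(\ell_t)-\ell_t(a^*)\big)\le L+2\kappa n+\E\sum_tq_t(v_t)$ for every
$a^*\in\A$.
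\end{lemma}
\begin{proof}
Since $\log x\le x-1$,
\[
L\ge\log\frac{q_{n+1}(a^*)}{q_1(a^*)}=\sum_t\big(\log u_t(a^*)-\log q_t(u_t)\big)
\ge\sum_t\big(\log u_t(a^*)+1-q_t(u_t)\big).
\]
Take expectations and insert the two hypotheses.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a sample for which the conclusion of Lemma \ref{lem:pca} holds. Then $\ell_t=\K(\cdot,y_t)$ is a
linear function of $\Phi_m$ plus a remainder $r_t$ with $|r_t|\le\epsilon$. If $m=N$, this is true for
every sample and every $w_t$, with $r_t=0$.

\textbf{Step 1: the estimate.} Let $k(a,x)=\Phi_m(a)^\top\Sigma_t^{-1}\Phi_m(x)$. The update multiplies
$q_t$ by $u_t=e^{-z}$, where $z(a)=\eta k(a,a_t)\ell_t(a_t)$. From $\Sigma_t\succeq\gamma\Sigma_\nu$,
\eqref{eq:design} and Cauchy--Schwarz we get $|k|\le m/\gamma$, and so $|z|\le\eta\G^2m/\gamma\le1$.
By the definition of $\Sigma_t$,
\[
\E_t[k(a,a_t)f(a_t)]=f(a)\qquad\text{whenever $f$ is a linear function of }\Phi_m .
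\]
Taking $f=k(a,\cdot)$ shows that $\E_tk(a,a_t)^2=k(a,a)$, so $\E_tz(a)^2\le\eta^2\G^4k(a,a)$. Taking
$f=\ell_t-r_t$ and using Cauchy--Schwarz shows that
\[
|\E_tz(a)-\eta\ell_t(a)|=\eta\big|\E_t[k(a,a_t)r_t(a_t)]-r_t(a)\big|
\le\eta\epsilon\big(\sqrt{m/\gamma}+1\big)=:\kappa .
\]

\textbf{Step 2: the regret.} For $|z|\le1$ we have $e^{-z}\le1-z+(e-2)z^2$. Hence Lemma
\ref{lem:weights} applies with this $\kappa$ and $v_t(a)=(e-2)\eta^2\G^4k(a,a)$. Since
$(1-\gamma)q_t\le p_t$ and $\sum_ap_t(a)k(a,a)=\tr I_m=m$, we have
$(1-\gamma)q_t(v_t)\le(e-2)\eta^2\G^4m$. A draw from $\nu$ has regret at most $2\G^2$, so for the
maximizing $a^*$,
\[
\Reg\le2\gamma\G^2n+(1-\gamma)\,\E\sum_t\big(q_t(\ell_t)-\ell_t(a^*)\big)
\le2\gamma\G^2n+\frac{L+2\kappa n}{\eta}+(e-2)\G^4\eta mn .
\]
This is \eqref{eq:main}.
\end{proof}

\section{Proxy Kernel Properties}\label{app:pca}
We use the inequality of \citet{McD}: if a function $Z$ of $p$ independent variables changes by at most
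$c$ when any one of them is altered, then $Z\le\E Z+c\sqrt{p\alpha/2}$ with probability at least
$1-e^{-\alpha}$.

\begin{proof}[Proof of Lemma \ref{lem:pca}]
Let $Z=\|\Gamma-\hat\Gamma\|_F$. The matrices $\Phi(x_i)\Phi(x_i)^\top$ are independent, with mean
$\Gamma$ and Frobenius norm at most $\G^2$. Thus $\E Z^2\le\G^4/p$ and we may take $c=2\G^2/p$. With
probability at least $1-e^{-\alpha}$, therefore,
$Z\le\delta_mB_m/\sqrt p\le\delta_m\sqrt\epsilon/(2\G)$.

Let $\hat P=VV^\top$ and $\Delta=P-\hat P$. The vector $\Delta e_j$ equals $(I-\hat P)e_j$ for $j\le m$
and $-\hat Pe_j$ for $j>m$. So $\Delta_{jj}=\|\Delta e_j\|^2$ in the first case and
$\Delta_{jj}=-\|\Delta e_j\|^2$ in the second, and
\[
\delta_m\|\Delta\|_F^2\le\sum_j\Big(\mu_j-\frac{\mu_m+\mu_{m+1}}2\Big)\Delta_{jj}
\overset{(i)}{=}\tr(\Gamma\Delta)\overset{(ii)}{\le}\tr\big((\Gamma-\hat\Gamma)\Delta\big)
\le Z\|\Delta\|_F .
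\]
Here $(i)$ uses $\tr\Delta=0$, and $(ii)$ holds because $\hat P$ maximizes $\tr(\hat\Gamma Q)$ over
orthogonal projections $Q$ of rank $m$. Hence $\|\Delta\|_F\le\sqrt\epsilon/(2\G)$. By \eqref{eq:tail},
every $x\in\A$ then has
\[
\|(I-\hat P)\Phi(x)\|\le\|(I-P)\Phi(x)\|+\|\Delta\Phi(x)\|\le\sqrt\epsilon .
\]
The lemma follows, since
$\K(x,y)-\Phi_m(x)^\top\Phi_m(y)=\langle(I-\hat P)\Phi(x),(I-\hat P)\Phi(y)\rangle$.
\end{proof}

\section{Quadratic Weights Regret Bound}\label{app:quad}
\begin{proof}[Proof of Theorem \ref{thm:quad}]
Fix $t$ and $a$, and abbreviate $S_t,M_t,z_t(a),b_t(a),\ell_t(a)$ to $S,M,z,b,\ell$.

\textbf{Step 1: the estimate.} We have $MSM\preceq M\preceq I/\lambda$ and $MS=I-\lambda M$. As
$\E_tz=\eta\Phi(a)^\top MSw_t$,
\[
\E_tz^2\le\eta^2\Phi(a)^\top MSM\Phi(a)\le b,\qquad
|\E_tz-\eta\ell|=\eta\lambda|\Phi(a)^\top Mw_t|\le\sqrt{\lambda b}\le\frac{\lambda+b}2 .
\]

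\textbf{Step 2: the update.} Put $u^\pm=1\pm z+z^2/2+2b$. Both are at least $1/2$, and $u^-$ is the
multiplier in the algorithm. By Step 1 and by expanding the product,
\[
\E_tu^\pm\le1\pm\eta\ell+\frac\lambda2+3b,\qquad u^+u^-=\Big(1+\frac{z^2}2+2b\Big)^2-z^2\ge1+4b .
\]
Consequently
\[
-\E_t\log u^-\le\E_t\frac1{u^-}-1\le\frac{\E_tu^+}{1+4b}-1
\le\frac{\eta\ell+\lambda/2-b}{1+4b}\le\eta\ell+\frac\lambda2,
\]
where the last step uses $\eta\ell+\lambda/2\ge-1/4$.

\textbf{Step 3: the regret.} Lemma \ref{lem:weights} now applies with $\kappa=\lambda/2$ and $v_t=3b_t$.
Since $q_t(b_t)=\eta^2\tr(SM)$, this is the first bound. For the second, $SM\preceq I$ and
$SM\preceq S/\lambda$, so by \eqref{eq:tail},
$\tr(SM)\le m+\sum_{j>m}S_{jj}/\lambda\le m+\epsilon/(4\lambda)$.
\end{proof}

\section{Proof of Corollary \ref{cor:rates}}\label{app:rates}
Comparison with an integral bounds $\sum_{j>m}\mu_j$ by $Cm^{1-\beta}/(\beta-1)$ under polynomial decay
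and by $Ce^{-\beta m}/\beta$ under exponential decay. This gives \eqref{eq:tail} in the first part, and
gives it with $\epsilon=mL/n$ in the second.

In the first part $1\le m/\gamma=1/(4\eta)$, so the two terms of \eqref{eq:main} that contain $\epsilon$
sum to at most $L/(2\eta)$. Hence $\Reg\le9\eta mn+3L/(2\eta)=39\sqrt{mnL/20}\le9\sqrt{mnL}$. In the
second part $\eta\le1/4$ and $\lambda=\epsilon/m$, so \eqref{eq:quad} gives
$\Reg\le4\eta mn+2L/\eta=\sqrt{32mnL}$. \qed

\section{Examples for Remark \ref{rem:reading}}\label{app:examples}
Each example uses the linear kernel, a set $\A=-\A$, John's distribution and $\gamma=4\eta\G^4m$. In
the first two, $m=N=2$, so $\epsilon$ can be taken arbitrarily small.

\paragraph{1. Starting from $q_1=\nu$.}
Let $\A=\pm\{e_1,e_2,(0.6,0.6)\}$, $\G=1$ and $w_t=-(0.6,0.6)$. John's ellipsoid is the unit disc, so
the player only ever plays $\pm e_1$ or $\pm e_2$, and $\Reg\ge0.12n$. For $\eta=n^{-1/2}$ the right side
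of \eqref{eq:PCB} is $\mathcal O(\sqrt n)$.

\paragraph{2. Small $\G$.}
Let $3$ divide $n$, and take $\G=1/n$, $\A=\pm\{\G e_1,\G e_2\}$ and $\eta=\G^{-2}n^{-1/2}$. Then
$\gamma=8n^{-5/2}$ and the right side of \eqref{eq:PCB} is $\mathcal O(\G^2\sqrt n)$. Let $w_t=-\G e_1$
for $t\le n/3$ and $w_t=-\G e_2$ afterwards. In each round of the first phase the player picks
$\pm\G e_1$ with probability at least $1/2$. Doing so multiplies the unnormalized weight of $\G e_1$ by
at least $e^{1/\sqrt n}$, while the weights of $\pm\G e_2$ stay fixed. With probability $1-o(1)$ the
phase therefore ends with $p_t(\{\pm\G e_2\})\le\gamma+2e^{-\sqrt n/7}=o(1/n)$. In the second phase
nothing changes until $\pm\G e_2$ is played, which happens with probability $o(1)$. So
$\Reg\ge(1/3-o(1))\G^2n$.

\paragraph{3. Points $y_t$ outside $\A$.}
Let $s\to0$ with $1/s$ an integer, and take $\A=\pm\{c_+,c_-,a^*\}$, where
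\[
c_\pm=(\sqrt{1-s^2},\,\pm s,\,\pm s^2),\qquad a^*=(0,1,-2s^3).
\]
Then $\Gamma$ is diagonal with $\mu_3=\mathcal O(s^4)$. Take $m=2$, $\B=\sqrt6$, $\epsilon=24\mu_3$,
$\G=2$, $\eta=s^2/64$, $\gamma=2s^2$ and $n=s^{-4}$. The right side of \eqref{eq:PCB} is
$\mathcal O(s^{-2})$.

Let $\alpha=3\log(p+1)$, where $p$ is a multiple of $3$ large enough for PCB's condition. The three
antipodal pairs are sampled equally often with probability at least $(p+1)^{-2}>e^{-\alpha}$, and we
condition on this event. Then $\hat\Gamma=\Gamma$, and $\Phi_m(a)$ consists of the first two coordinates
of $a$. These points lie on the unit circle and support a symmetric distribution with second moment
$I/2$. So John's ellipsoid is the unit disc, $\Sigma_\nu=I/2$ and $\Sigma_t\succeq s^2I$.

Write $h(a)$ for the third coordinate, and let $g_t=\Sigma_t^{-1}p_t(h\Phi_m)$ be its least-squares
coefficient. From $g_t^\top\Sigma_tg_t\le p_t(h^2)\le s^4$ we get $\|g_t\|\le s$. The adversary plays
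$y_t=(-g_t-\frac s4e_1,\,1)\in\R^3$, a function of the earlier actions, as PCB allow. Then
\[
|\ell_t|\le2s,\qquad\E_t\hat w_t=-\tfrac s4e_1,\qquad\E_t\|\hat w_t\|^2\le4s^2\tr\Sigma_t^{-1}\le8 .
\]
We have $q_t(a)\propto\exp(\theta_t^\top\Phi_m(a))$, where $\theta_t=-\eta\sum_{i<t}\hat w_i$ has mean
$\frac14\eta s(t-1)e_1$ and total variance at most $8\eta^2n=\mathcal O(1)$. By Chebyshev's inequality
$\theta_t$ is within $s^{-1/4}$ of its mean with probability $1-o(1)$, uniformly in $t$. When this
happens and $t\ge s^{-7/2}$, we have $q_t(c_\pm)=\frac12+o(1)$, and the other actions have mass
$e^{-\Omega(s^{-1/2})}$. In such a round
\[
\Sigma_t=\begin{pmatrix}1+o(1)&o(s)\\o(s)&2s^2+o(s^2)\end{pmatrix},\qquad
p_t(h\Phi_m)=\begin{pmatrix}o(s^2)\\s^3+o(s^3)\end{pmatrix},\qquad
g_t=\begin{pmatrix}o(s^2)\\s/2+o(s)\end{pmatrix}.
\]
Hence $\ell_t(c_\pm)=-s/4+o(s)$ and $\ell_t(a^*)=-s/2+o(s)$. Exploration and the remaining rounds
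contribute $o(sn)$ in expectation, so $\Reg\ge(1/4-o(1))s^{-3}$, contradicting \eqref{eq:PCB}.

\end{document}
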